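\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{Robustness of Close Elections against Concentrated Noise\\ of Unknown Size: the Optimal Exponent is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Tokuda argued that regional voting resists concentrated noise better than national voting, provided that the regions are of a suitable size. We ask how robust an arbitrary decision rule can be when the size of the noise is unknown. The setting is a two-candidate contest on a square grid of $N=4^n$ independent, finite-valued cells, in which each candidate wins with probability at least $1/3$. For noise occupying a square of known relative area $\varepsilon$, the best possible bound on the probability of overturning the result has order $\varepsilon\log(1/\varepsilon)$, by a classical theorem on influences.

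We prove that the optimal exponent of the logarithm becomes exactly $4$ when one rule must serve all sizes. For fair binary votes, an explicit monotone multi-tier regional rule achieves $O(\varepsilon\log^4(2/\varepsilon))$ for every square. For $\alpha<4$, no family of rules on growing grids, regional or not, achieves $O(\varepsilon\log^\alpha(2/\varepsilon))$. We also determine, up to a power of $\log\log N$, the tradeoff between noise on a single cell and noise on one of $K$ equal blocks, when $\log K$ is at least a fixed power of $\log N$. It has just two optimal points, attained for fair votes by a national rule and by a two-tier regional rule.
\end{abstract}

\section{Introduction}

Suppose that a choice between two candidates is to be made from data spread over a square, such as the votes of a nation or the pixels of an image. A global procedure reads all the data at once. A regional procedure first reaches a decision in each region and then combines the regional decisions, and this can be repeated over several tiers. Chen and Tokuda \cite{ct00} compared national and regional majority voting under \emph{concentrated} noise, which overwrites whole squares of cells. Their guarantees for the regional scheme depend on the ratio between the size of the noise and the size of the regions, and they found a tradeoff in choosing the latter. They conjectured that the advantage of regional processing extends to general decision procedures. The comparison was continued in \cite{ct05,chen10}, and voting over local windows is now a standard certified defense against adversarial patches \cite{lf}. Against independent noise on fair votes the advantage is reversed, since national majority is asymptotically the most stable balanced rule of small influences \cite{moo}.

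Two questions remain behind this work. How robust to concentrated noise is the best of \emph{all} procedures? And what is lost when the procedure has to be fixed without knowing how large the noise will be? We study these questions for a close contest: the cells are independent, and each candidate wins with probability at least $1/3$. The danger posed by a square is measured by its \emph{influence}, the probability that rewriting it can overturn the result.

For one known size the answer is classical. By the theorem of Kahn, Kalai and Linial \cite{kkl}, extended to product spaces by Bourgain, Kahn, Kalai, Katznelson and Linial \cite{bkkkl}, a partition into squares of relative area $\varepsilon$ always contains a square of influence at least $c\,\varepsilon\log(1/\varepsilon)$. The tribes rule of Ben-Or and Linial \cite{bl}, applied to regions of that size, attains this order. Later work concerns coalitions of arbitrary shape \cite{al}, including the recent solution of Friedgut's conjecture for large alphabets \cite{cg,f26}. These results treat one partition into players at a time. We know of no earlier result showing that the bounds for nested partitions cannot be met together.

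The purpose of this paper is to show that they cannot, and to find the exponent that replaces them. We prove the following.
\begin{itemize}
\item For fair binary votes there is a monotone regional rule under which every square, of any position and any relative area $\varepsilon$, has influence $O(\varepsilon\log^4(2/\varepsilon))$ (Theorem \ref{th:upper}).
\item The exponent $4$ cannot be lowered by any rule for a close contest on independent finite-valued cells (Theorem \ref{th:lower}). This is the main result.
\item Consider only single cells and the $K$ blocks of one partition, where $\log K\ge(\log N)^{\Omega(1)}$. Up to a power of $\log\log N$, either some block has influence at least $(\log N)/K$, or some cell has influence at least $(\log K\log N)/N$ (Theorem \ref{th:two}). For fair votes, a national rule matches the first alternative and a two-tier rule matches the second.
\end{itemize}

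The rule of Theorem \ref{th:upper} is a composition of tribes-like rules, and the logarithmic factors of its tiers multiply. The difficulty is to show that they must also multiply for a rule that has no tiers. We do so by renormalization. We sort the values of the rule along selected groups of variables, as is done for single coordinates in \cite{bkkkl,f04}. Sorting never increases the influence of a block. We show that the groups can be selected so that the finest scale disappears, while the total influence passed on to coarser scales is divided by nearly the logarithm of the number of finest blocks.

Section \ref{sec:theorems} gives the model, the construction, the sorting strategy and the lower bounds, in that order. Section \ref{sec:conclusion} compares the schemes and discusses the limits of the results. The appendix proves a known isoperimetric inequality in the form that we use.

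\section{Theorems}\label{sec:theorems}

\subsection{Notations}

The nation is a $2^n\times2^n$ array of $N=4^n$ cells. For $0\le t\le n$ it is partitioned into $4^t$ equal squares, called the \emph{blocks of depth $t$}. The block of depth $0$ is the \emph{root}. A \emph{square} is an axis-parallel square of cells in any position.

On a cube $\{\pm1\}^V$ we write $\mu$ for the uniform measure and $x^i$ for $x$ with bit $i$ reversed. For $R\subseteq V$, the \emph{$R$-fiber} through $x$ is the set of points that agree with $x$ outside $R$.

\subsection{The Model and a Robust Regional Scheme}

\begin{definition}[VOTING]
A \emph{rule} is a function $f$ from the values of the cells to $\{\pm1\}$. We speak of \emph{fair votes} if the cells are independent and uniform on $\{\pm1\}$. A rule on such votes is \emph{monotone} if it is nondecreasing in each vote, and \emph{neutral} if $f(-x)=-f(x)$.
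\end{definition}

\begin{definition}[NOISE]
Noise on a set $S$ of cells may rewrite these cells arbitrarily. The \emph{influence} $I_f(S)$ is the probability that some such rewriting changes $f$, that is, that the cells outside $S$ do not determine $f$. The \emph{sensitivity at depth $t$} is
\[
\lambda_f(t)=4^t\max\{I_f(Q): Q\text{ is a block of depth }t\}.
\]
\end{definition}

Thus $\lambda_f(t)$ is the risk per unit of contaminated area. All our lower bounds are proved under the following two assumptions.

\begin{assumption}\label{as:indep}
The cells are independent. Each takes values in a finite set, and each value has positive probability. The sets and the laws may differ from cell to cell.
\end{assumption}

\begin{assumption}\label{as:close}
Each value of $f$ has probability at least $1/3$.
\end{assumption}

\begin{observation}[\cite{kkl,bkkkl}]\label{obs}
Under these assumptions $\lambda_f(t)\ge ct$ for all $t$, with an absolute constant $c>0$.
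\end{observation}

This is the theorem of \cite{bkkkl} with the blocks of depth $t$ as the variables.

Our construction uses a neutral variant $g_h$ of the tribes rule \cite{bl}, on a $2^h\times2^h$ array of votes with $h\ge1$. Number the votes $0,\dots,4^h-1$ so that every block of the array is an interval. Put $M=\lfloor4^h/(2h)\rfloor$, so that $M\ge 4^h/(4h)$. For $1\le c\le M$ let
\[
\ell_c=\max(1,\lfloor\log_2c\rfloor)\le 2h,\qquad
\Gamma_c=\{c-1+jM:0\le j<\ell_c\}.
\]
The \emph{committees} $\Gamma_c$ are disjoint. We inspect them in the order $c=M,M-1,\dots,1$, and the first unanimous committee decides. There is one, since $\Gamma_1$ has a single member. The rule is neutral. It is also monotone, because raising a vote can neither break a unanimous $+1$ nor create a unanimous $-1$.

\begin{lemma}\label{lem:committee}
For fair votes and every set $S$,
\[
I_{g_h}(S)\le\frac4M\sum_{c:\,S\cap\Gamma_c\ne\emptyset}2^{|S\cap\Gamma_c|}.
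\]
\end{lemma}

\begin{proof}
If $S$ can overturn the result, then some committee that meets $S$ is inspected under the true votes and has no disagreement among its members outside $S$. Indeed, otherwise the deciding committee misses $S$ and no earlier committee can be made unanimous.

Committee $c'$ is unanimous with probability $2^{1-\ell_{c'}}\in[1/c',4/c']$. Hence committee $c$ is inspected with probability at most $\prod_{c'=c+1}^M(1-1/c')=c/M$. Independently of this, its members outside $S$ agree with probability at most $2^{|S\cap\Gamma_c|}\cdot4/c$. Now sum over $c$.
\end{proof}

Given \emph{heights} $h_1,\dots,h_k$ with sum $n$, put $d_j=h_1+\dots+h_j$ and $d_0=0$. In the \emph{regional rule} with these heights, each block of depth $d_{j-1}$ applies $g_{h_j}$ to the decisions of its sub-blocks of depth $d_j$. The decision of the root is the result. This rule is monotone and neutral.

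\begin{lemma}\label{lem:tiers}
Let $f$ be this rule on fair votes, let $d_{j-1}<t\le d_j$, and put $P_j=\prod_{i\le j}64h_i$.
\begin{enumerate}
\item If $Z$ is a union of at most four blocks of depth $t$, then $I_f(Z)\le P_j|Z|/N$.
\item If $Z$ contains each block of depth $t$ with probability $\beta$, independently of the other blocks and of the votes, then $\E I_f(Z)\le P_j\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a block of depth $d_i$ \emph{exposed} if rewriting $Z$ can change its decision. Reversing all votes in a block reverses its decision and does not affect whether it is exposed. Different blocks of the same depth are independent. Therefore, given the set $S$ of exposed sub-blocks of a block of depth $d_{i-1}$, the decisions of all its sub-blocks are fair votes, and the block is exposed with conditional probability $I_{g_{h_i}}(S)$.

For item 1 we claim that $I_{g_h}(S)\le16|S|/M\le64h4^{-h}|S|$ in every tier $i\le j$, where $h=h_i$. This follows from Lemma \ref{lem:committee} whenever $S$ has at most four members in each committee. For $i<j$ we have $|S|\le4$. For $i=j$ the set $S$ is a union of at most four intervals of the same length. If this length is at most $M$, each interval meets each committee at most once. Otherwise the claim is trivial. There are $4^{d_j}|Z|/N$ exposed blocks of depth $d_j$, and tier $i$ multiplies the expected number of exposed blocks by at most $64h_i4^{-h_i}$. This proves item 1.

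For item 2, suppose that within each committee the members are exposed independently with probability $q$. Since $2^a\le2(2^a-1)$ for $a\ge1$, Lemma \ref{lem:committee} gives
\[
\E I_{g_h}(S)\le\min\{1,\,8((1+q)^{2h}-1)\}\le32hq.
\]
This applies in every tier $i<j$. It also applies in tier $j$, with $q=\beta$, if the intervals have length at most $M$. If they are longer, a block of depth $d_{j-1}$ contains at most $4h_j$ of them and is exposed with probability at most $4h_j\beta$. Multiplying over the tiers proves item 2.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that, for fair votes and every $n\ge1$, some monotone neutral regional rule $f$ has the following properties.
\begin{enumerate}
\item Every square $Q$ of area $\varepsilon N$ satisfies $I_f(Q)\le C\varepsilon\ln^4(2/\varepsilon)$.
\item For every $t$, if each of the $K=4^t$ blocks of depth $t$ is contaminated independently with probability $\beta$, the result can be overturned with probability at most $C\beta\ln^4(2K)$.
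\end{enumerate}
\end{theorem}

\begin{proof}
Define the heights by $64h_i=2^{2^{i+2}}$, and shorten the last one so that the sum is $n$. Then $P_1\le256$, and for $j\ge2$
\[
P_j\le2^{2^{j+3}}=(64h_{j-1})^4.
\]
Hence $P_j\le(64t)^4$ whenever $d_{j-1}<t\le d_j$. Item 2 follows from Lemma \ref{lem:tiers}. For item 1, choose $t$ so that the side of $Q$ lies in $(2^{n-t-1},2^{n-t}]$. Then $4^t\le1/\varepsilon$, and $Q$ is covered by at most four blocks of depth $t$, of total area at most $16\varepsilon N$. Lemma \ref{lem:tiers} applies again. Both items are trivial when $t=0$.
\end{proof}

\subsection{Removing a Scale by a Sorting Strategy}

Throughout this subsection $\gamma\in(0,1)$ is fixed, $n$ is large in terms of $\gamma$, and
\[
b=\lceil\ln^2n\rceil.
\]
A quantity is \emph{negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly in the objects considered. For example, $(2/e)^b$ times any fixed power of $n$ is negligible.

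\begin{definition}[LAYOUT]
A \emph{layout} consists of a function $f:\{\pm1\}^V\to\{\pm1\}$ of finitely many fair bits, a set of at most $\log_2n+2$ depths called \emph{levels}, and a \emph{seat} for every bit. The levels include $0$, and a seat is a block whose depth is a level. We denote the largest level by $s$, and the level following $t<s$ by $t^+$.

For a block $Q$ whose depth is a level, $V_Q$ is the set of bits whose seats are contained in $Q$. Writing $I$ for the influence of a set of bits on $f$, we put
\[
U_t=\sum_{i\text{ seated at depth }t}I(\{i\}),\qquad
W=\sum_tU_t,\qquad
T_t=\sum_{Q\text{ of depth }t}I(V_Q).
\]
\end{definition}

We also use the mean variance on $R$-fibers, which in terms of Fourier coefficients is
\[
v(R)=\E\Var(f\mid x_{V\setminus R})=\sum_{S:\,S\cap R\ne\emptyset}\hat f(S)^2.
\]
The function $v$ is subadditive and satisfies $v(R)\le I(R)$. In particular $\Var f\le W$.

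\begin{definition}[MOVE]
To \emph{sort} $R$ is to rearrange the values of $f$ on every $R$-fiber so that the values $+1$ form an initial segment of one fixed lexicographic order on $\{\pm1\}^R$. For $R\subseteq V_Q$, the \emph{move} $(Q,R)$ sorts $R$ and then seats all bits of $R$ at $Q$. Its \emph{cost} is $\sum_{i\in R}I(\{i\})$, computed after the move.
\end{definition}

The properties of sorting in the next lemma are standard \cite{bkkkl,f04}.

\begin{lemma}\label{lem:move}
\hfill
\begin{enumerate}
\item Sorting $R$ preserves $\E f$, and does not increase $I(S)$ if $S\supseteq R$ or $S\cap R=\emptyset$.
\item A move $(Q,R)$ increases none of the numbers $I(V_{Q'})$. It increases $U_t$ by at most its cost if $t$ is the depth of $Q$, and it increases no other $U_t$.
\item After sorting, the $j$th bit of $R$ has influence at most $\min\{v(R),2^{1-j}I(R)\}$. Hence $\cost(Q,R)\le k\,v(R)+2^{1-k}I(R)$ for every integer $k\ge0$.
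\end{enumerate}
\end{lemma}

\begin{proof}
Sorting preserves the multiset of values on each $R$-fiber. This proves item 1 for the mean and for $S\supseteq R$. If $S\cap R=\emptyset$, fix the bits outside $S\cup R$. For each value $y$ of $x_S$, let $F_y$ be the set of values of $x_R$ at which $f=1$. The contribution to $I(S)$ is proportional to $|\bigcup_yF_y|-|\bigcap_yF_y|$. This is at least $\max_y|F_y|-\min_y|F_y|$, with equality after sorting.

If $Q'\supseteq Q$, then $V_{Q'}$ is unchanged by the move and contains $R$. Otherwise it becomes $V_{Q'}\setminus R$. Since $I$ is monotone under inclusion, item 2 follows from item 1.

On a fiber where a fraction $p$ of the values are $+1$, every bit has influence at most $2\min(p,1-p)\le4p(1-p)$, which is the variance on the fiber. After sorting, $f$ is nonconstant on at most one of the $2^{j-1}$ subcubes of the fiber obtained by fixing the first $j-1$ bits, and on none if the fiber is constant. Averaging over fibers proves item 3.
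\end{proof}

We next give weights to a family of moves. Let $Q$ be a block whose depth is a level $t<s$. We divide $V_Q$ into \emph{parts}. If $t^+<s$, the parts are the single bits seated at $Q$ and the nonempty sets $V_{Q'}$ with $Q'\subset Q$ of depth $t^+$. If $t^+=s$, the parts are all the single bits of $V_Q$. Let $R_j$ be the union of a random family of parts, each chosen independently with probability $2^{-j}$, and define
\[
w(Q,R)=\sum_{j=0}^{b-1}2^j\Pr(R_j=R).
\]
For each such $Q$ and each of its parts $J$,
\begin{equation}\label{eq:weights}
w(Q,V_Q)\ge1,\qquad\sum_Rw(Q,R)\le2^b,\qquad\sum_{R\supseteq J}w(Q,R)=b.
\end{equation}

Say that $A\subseteq\{\pm1\}^V$ is \emph{thin at $x$ along $R$} if it occupies less than a fraction $e^{-b}$ of the $R$-fiber through $x$. The next lemma says that a very small set is thin along many of our moves at almost all of its points.

\begin{lemma}\label{lem:thin}
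Let $n^\gamma\le s\le n$ and $N^{-2}\le\mu(A)\le e^{-s}$. For all but a negligible fraction of the points $x\in A$, the moves $(Q,R)$ such that $A$ is thin at $x$ along $R$ have total weight at least $s/(2000b)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform measure on $A$. Order $V$ so that every $V_Q$ is an interval. Let $\theta_k=\E_\nu[x_k\mid x_{<k}]$, with $\theta_k=0$ where the conditioning event is null. Put
\[
\Omega(R)=\sum_{k\in R}\theta_k^2,\qquad L(R)=\sum_{k\in R}\theta_kx_k.
\]
We call $\Omega(R)$ the \emph{mass} of $R$ at $x$, and we call $R$ \emph{heavy} if its mass is at least $H=25b$. Hoeffding's lemma gives, for real $a$,
\begin{equation}\label{eq:hoeffding}
\E_\nu\bigl[\exp\bigl(a\theta_k(x_k-\theta_k)-a^2\theta_k^2/2\bigr)\bigm|x_{<k}\bigr]\le1.
\end{equation}

\emph{Step 1: the total mass.}
A bit of mean $\theta$ has relative entropy between $\theta^2/2$ and $\theta^2$ with respect to a fair bit. The chain rule therefore gives
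\begin{equation}\label{eq:mass}
\E_\nu\Omega(V)\le2\ln(1/\mu(A))\le4\ln N.
\end{equation}
On $A$ we have $\prod_k(1+\theta_kx_k)=1/\mu(A)$, so $L(V)\ge s$. By (\ref{eq:hoeffding}) with $a=1$, the variable $\exp(L(V)-\frac32\Omega(V))$ has mean at most $1$. Hence $\nu(\Omega(V)\le s/2)\le e^{-s/4}$. Together with (\ref{eq:mass}) and Markov's inequality, this shows that
\begin{equation}\label{eq:range}
s/2\le\Omega(V)\le2^b
\end{equation}
outside a set of negligible $\nu$-measure.

\emph{Step 2: many moves are heavy.}
Fix $x$ satisfying (\ref{eq:range}). Call a block $Q$ at a level $t<s$ \emph{large} if $\Omega(V_Q)\ge2H$, and let $\Delta_Q$ be the total mass of those of its parts whose mass is less than $2H$. The root is large. A single bit has mass at most $1$, so a part of mass at least $2H$ is the set $V_{Q'}$ of a large block. Descending from the root, we see that $\sum_{Q\text{ large}}\Delta_Q=\Omega(V)$.

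We claim that the heavy moves at a large block $Q$ have weight at least $\Delta_Q/(32H)$. If $\Delta_Q<2H$, the move $(Q,V_Q)$ suffices. Otherwise choose $j$ with $2^j\le\Delta_Q/(2H)<2^{j+1}$; by (\ref{eq:range}) we have $j<b$. The parts of mass less than $2H$ contribute to $R_j$ a random mass of mean $m\ge2H$ and variance at most $2Hm\le m^2$. By the Paley--Zygmund inequality this mass is at least $m/2\ge H$ with probability at least $1/8$. The heavy moves thus have weight at least $2^j/8\ge\Delta_Q/(32H)$, as claimed.

Summing over $Q$, the heavy moves have total weight at least $s/(1600b)$.

\emph{Step 3: $A$ is thin along almost all heavy moves.}
Put $\eta_Q=\E_\nu\Omega(V_Q)$. We show that every fixed move $(Q,R)$ satisfies
\begin{equation}\label{eq:fail}
\nu(R\text{ is heavy, but }A\text{ is not thin along }R)\le10e^{-2b}\eta_Q.
\end{equation}
The factor $\eta_Q$ is what will allow us to sum over exponentially many blocks.

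Let $G$ be the event $\Omega(V_Q)\ge1$, so that $\nu(G)\le\eta_Q$. Let $\nu^R$ be the law obtained from $\nu$ by replacing the bits of $R$ with fresh fair bits. The event $G$ depends only on the bits up to the end of $V_Q$. On these bits, let $\rho$ be the law that agrees with $\nu$ before $V_Q$ and makes the bits of $V_Q$ fresh and fair. By the chain rule, the marginal of $\nu$ has relative entropy at most $\eta_Q$ with respect to $\rho$. Resampling $R$ leaves $\rho$ unchanged, so the same bound holds for $\nu^R$ by data processing. For laws $p$ and $q$, the relative entropy is at least $\sum(\sqrt p-\sqrt q)^2\ge(\sqrt{p(G)}-\sqrt{q(G)})^2$. Using this twice gives
\begin{equation}\label{eq:hellinger}
\nu^R(G)\le\bigl(\sqrt{\nu(G)}+2\sqrt{\eta_Q}\bigr)^2\le9\eta_Q.
\end{equation}

On $G$, let $\kappa$ be the first index at which the mass accumulated within $V_Q$ reaches $1$. This is a stopping time. Put $R'=\{k\in R:k>\kappa\}$. If $R$ is heavy, then $G$ holds and $\Omega(R')\ge25b-2\ge24b$. Split the event $G\cap\{\Omega(R')\ge24b\}$ into $G_1$, where $L(R')\le\Omega(R')/2$, and its remainder $G_2$.

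By (\ref{eq:hoeffding}) with $a=-1/2$, the variable $\exp(-\frac12L(R')+\frac38\Omega(R'))$ has mean at most $1$ under $\nu$, conditionally on $G$ and on the bits up to $\kappa$. It is at least $e^{3b}$ on $G_1$. Hence $\nu(G_1)\le e^{-3b}\eta_Q$.

Under $\nu^R$, the bits of $R$ are independent and fair given the other bits. So $\exp(\frac12L(R')-\frac18\Omega(R'))$ has mean at most $1$ under $\nu^R$, conditionally on $G$, on the bits outside $R$ and on the bits up to $\kappa$. It is at least $e^{3b}$ on $G_2$. Hence $\nu^R(G_2)\le9e^{-3b}\eta_Q$ by (\ref{eq:hellinger}).

At a point where $A$ is not thin along $R$ we have $\nu(x)\le e^b\nu^R(x)$. The left side of (\ref{eq:fail}) is therefore at most $\nu(G_1)+e^b\nu^R(G_2)$, which proves (\ref{eq:fail}).

Finally, (\ref{eq:mass}) shows that the numbers $\eta_Q$ sum to at most $4\ln N$ on each level. By (\ref{eq:weights}) and (\ref{eq:fail}), the expected weight of the heavy moves along which $A$ is not thin is at most $10\cdot2^be^{-2b}(\log_2n+2)\cdot4\ln N$. This is negligible, so that weight is less than $1$ outside a set of negligible measure. Step 2 now gives the lemma.
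\end{proof}

We need one known inequality. It is the robust form, due to Khot, Minzer and Safra \cite{kms}, of an inequality of Talagrand \cite{tal}. The appendix contains a proof.

\begin{lemma}\label{lem:tal}
Let $g:\{\pm1\}^Y\to\{\pm1\}$. For $i\in Y$ let $a_i:\{\pm1\}^Y\to\{0,1\}$ satisfy $a_i(x)+a_i(x^i)\ge1$ whenever $g(x)\ne g(x^i)$. Then $\Var g\le4\,\E(\sum_ia_i)^{1/2}$.
\end{lemma}

We can now remove the finest level of a layout.

\begin{lemma}\label{lem:remove}
Consider a layout with $n^\gamma\le s\le n$, with $1/2\le W\le n^5$, and with $T_t\le n^5$ for every level $t$. Suppose that at most $nN$ bits are seated at depth $s$, each of influence at most $e^{-s}$. For the levels $t<s$ put
\[
D_t=\begin{cases}W&\text{if }t^+=s,\\ \min\{W,\ 1+U_t+T_{t^+}\}&\text{if }t^+<s.\end{cases}
\]
Then some sequence of moves leaves no bit seated at depth $s$, and increases each $U_t$ with $t<s$ by at most $b^5D_t/s$.
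\end{lemma}

\begin{proof}
The symbols $W$ and $D_t$ keep their initial values in this proof; note that $D_t\ge1/2$. All other objects refer to the current layout. Let $Y$ be the set of bits seated at depth $s$, and let $A_i=\{x:f(x)\ne f(x^i)\}$. By Lemma \ref{lem:move}, the bounds on $T_t$, on $|Y|$ and on $\mu(A_i)$ for $i\in Y$ persist under the moves below, and $\sum_{i\in Y}\mu(A_i)\le W$.

Along with $f$ we maintain sets $F_+\subseteq\{f=1\}$ and $F_-\subseteq\{f=-1\}$, with equality at the start. Let $X$ be the complement of $F_+\cup F_-$. Our potential is
\[
\Phi=\sum_{i\in Y}\mu(B_i),\qquad B_i=\{x\in F_+:x^i\in F_-\}\subseteq A_i.
\]
We shall make $\Phi$ small while $X$ stays small.

\emph{Step 1: the gain of a move.}
When we make a move $(Q,R)$ at a level $t<s$, we update $F_\pm$ on each $R$-fiber as follows. Replace $F_+$ by the initial segment of the same size, and $F_-$ by the final segment of the same size. Then, if $f$ is not constant on the fiber, shorten each segment by $\lfloor e^{-b}2^{|R|}\rfloor$ points, or make it empty if it is too short. The inclusions $F_\pm\subseteq\{f=\pm1\}$ are preserved, and $\mu(X)$ grows by at most $2e^{-b}I(R)$.

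We claim that $\Phi$ decreases by at least
\[
d(Q,R)=\sum_{i\in Y}\mu\{x\in B_i:A_i\text{ is thin at }x\text{ along }R\},
\]
computed before the move. A bit $i\in Y\cap R$ leaves $Y$, and its term in $\Phi$ disappears. For $i\in Y\setminus R$, let $P$ be an $R$-fiber and $P^i$ its image under reversal of bit $i$. After the replacement by segments, the number of points of $B_i$ in $P$ is
\[
\max\{0,\ |F_+\cap P|+|F_-\cap P^i|-2^{|R|}\},
\]
which is at most its previous value. Shortening can only reduce it further. Suppose now that, before the move, $A_i$ was thin on $P$ and $B_i$ met $P$. Then the number above is at most $\lfloor e^{-b}2^{|R|}\rfloor$. Moreover $A_i\cap P$ was neither empty nor all of $P$, so $f$ is nonconstant on $P$ or on $P^i$. The shortening therefore empties $B_i\cap P$. This proves the claim.

Apply Lemma \ref{lem:thin} to each $A_i$ with $i\in Y$ and $\mu(A_i)\ge N^{-2}$. The exceptional points have negligible total measure, and the remaining sets $A_i$ have total measure at most $n/N$. So, as long as $\Phi\ge n^{-12}$,
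\begin{equation}\label{eq:gain}
\sum_{Q,R}w(Q,R)\,d(Q,R)\ge\frac{s\Phi}{4000b}.
\end{equation}

\emph{Step 2: the price of a move.}
For a move at level $t$ define
\[
p(Q,R)=\frac{\cost(Q,R)}{D_t}+2n^{12}e^{-b}I(R).
\]
Suppose that the total price paid so far is at most $b^5/(2s)$. Then each $U_t$ has grown by at most $b^5D_t/(2s)$, the total influence of all bits is at most $2W$, and $\mu(X)\le n^{-12}$.

Consider the sum of $v(J)$ over all parts $J$ of all blocks of depth $t$. These parts are disjoint, so the sum is at most $2W$. If $t^+<s$, it is also at most the current value of $U_t+T_{t^+}$. In every case it is at most $2D_t$.

Lemma \ref{lem:move} with $k=2b+1$ gives $\cost(Q,R)\le(2b+1)v(R)+4^{-b}I(R)$. We use the subadditivity of $v$, the bound $I(R)\le I(V_Q)$, and (\ref{eq:weights}). The weighted sum of the prices at level $t$ is then at most
\[
2b(2b+1)+2^b\bigl(2\cdot4^{-b}+2n^{12}e^{-b}\bigr)T_t.
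\]
The second term is negligible, and there are $o(b)$ levels. Hence
\begin{equation}\label{eq:price}
\sum_{Q,R}w(Q,R)\,p(Q,R)\le b^3.
\end{equation}

\emph{Step 3: choosing the moves.}
By (\ref{eq:gain}) and (\ref{eq:price}), some move satisfies
\[
d(Q,R)>0,\qquad p(Q,R)\le\frac{4000b^4}{s}\cdot\frac{d(Q,R)}{\Phi}.
\]
We make this move, and repeat while $\Phi\ge n^{-12}$. Each ratio $d/\Phi$ is at most $1$, and also at most the resulting decrease of $\ln\Phi$. Since $\Phi\le n^5$ initially, the ratios of any initial run of moves sum to at most $1+17\ln n$. The total price of the run is thus at most $4000b^4(1+17\ln n)/s\le b^5/(2s)$. By induction, the supposition of Step 2 holds throughout. The process stops, because $\Phi$ is a strictly decreasing multiple of $2^{-|V|}$.

\emph{Step 4: the last move.}
We now have $\Phi<n^{-12}$ and $\mu(X)\le n^{-12}$. For $i\in Y$ let $a_i$ be the indicator of $B_i\cup(X\cap A_i)$. If $f(x)\ne f(x^i)$, then one of $x,x^i$ lies in $X$ or in $B_i$. So Lemma \ref{lem:tal} applies on each $Y$-fiber. Averaging and using the Cauchy--Schwarz inequality, we get
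\[
v(Y)\le4\bigl(\Phi+\sqrt{2W\mu(X)}\bigr)\le n^{-3}.
\]
We finish with the move $(\text{root},Y)$. By Lemma \ref{lem:move} its cost is at most $bn^{-3}+2^{1-b}\le b^5D_0/(2s)$.
\end{proof}

\subsection{Main Theorems}

We first turn an arbitrary rule into a layout.

\begin{lemma}\label{lem:start}
Let $f$ satisfy Assumptions \ref{as:indep} and \ref{as:close}, and choose a set of levels with largest level $s\ge1$. There is a layout with these levels and the following properties.
\begin{enumerate}
\item Its function has variance at least $3/4$, and at most $nN$ bits are seated outside level $0$.
\item $I(V_Q)\le2\cdot4^{-t}\lambda_f(t)$ for every level $t$ and every block $Q$ of depth $t$.
\item $U_s\le4\lambda_f(n)$, $U_0\le2^{2-n}\lambda_f(n)$, and $U_t=0$ for the other levels.
\end{enumerate}
Properties 1 and 2 are preserved by moves. In particular $W\ge3/4$ after any sequence of moves.
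\end{lemma}

\begin{proof}
Approximate the law of each cell by a law with the same support and dyadic rational probabilities. A close enough approximation at most doubles each influence, and leaves each candidate a winning probability of at least $1/4$. Represent each cell as a function of its own finite set of fair bits. Sort the bits of each cell in turn. By Lemma \ref{lem:move} this increases the influence of no block, and the $j$th bit of each cell ends with influence at most $2^{2-j}\lambda_f(n)/N$. Seat the first $n$ bits of each cell at the block of depth $s$ containing the cell, and seat any further bits at the root. This gives properties 1--3. The last assertions follow from Lemma \ref{lem:move}, since no move increases the depth of a seat.
\end{proof}

\begin{theorem}\label{th:lower}
For every $\alpha<4$ and every $C$ there is $n_0$ with the following property. If $n\ge n_0$ and $f$ is any rule satisfying Assumptions \ref{as:indep} and \ref{as:close}, then some block $Q$, of area $\varepsilon N$, has
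\[
I_f(Q)>C\varepsilon\ln^\alpha(2/\varepsilon).
\]
\end{theorem}

\begin{proof}
We may assume $1\le\alpha<4$. Suppose that there is no such block. Then $\lambda_f(t)=O((t+1)^\alpha)$ for all $t$. Here and below, implied constants depend only on $C$ and $\alpha$. Put
\[
r_k=4(\alpha/4)^k,\qquad n_k=n^{4^{-k}}.
\]
Fix $k_0$ with $r_{k_0}\le1/2$, and let $\gamma=4^{-k_0-2}$. Let $s_0$ and $t_*$ be the largest powers of two not exceeding $n$ and $n^\gamma$, respectively.

Take the layout of Lemma \ref{lem:start} with levels $0,1,2,4,\dots,s_0$. We apply Lemma \ref{lem:remove} for $s=s_0,s_0/2,\dots,2t_*$, each time deleting the emptied level. Let $W(s)$ be the value of $W$ when $s$ has just become the largest level.

To see that the lemma applies, we show inductively that $U_t\le(t+1)^\alpha$ for all levels $t<s_0$ at all stages. We also have $U_{s_0}=O(s_0^\alpha)$, so the inductive hypothesis gives $W(s)=O(s^\alpha)$. Property 2 of Lemma \ref{lem:start} gives $T_t=O((t+1)^\alpha)$, and shows that a bit seated at depth $s$ has influence $O(s^\alpha4^{-s})\le e^{-s}$. Hence Lemma \ref{lem:remove} applies. Since $t^++1\le2(t+1)$, it does so with
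\begin{equation}\label{eq:D}
D_t=O\bigl(\min\{W(s),(t+1)^\alpha\}\bigr).
\end{equation}
The sum of $b^5/s$ over all stages is $o(1)$, and $U_t$ is initially negligible for $t<s_0$. This completes the induction.

Let $t$ be a level with $t_*\le t<s_0$. Apart from a negligible initial term, $W(t)$ is bounded by the sum of the increments made at levels $t'\le t$ during the stages $s>t$. There are $O(b)$ pairs $(t',s)$. By (\ref{eq:D}),
\begin{equation}\label{eq:rec}
W(t)\le b^7\max_{t<s\le s_0}\frac{\min\{W(s),\,t^\alpha\}}{s},
\end{equation}
where $s$ runs over levels. The negligible term has been absorbed, since the maximum is at least $1/(2n)$.

For $r>0$ and $s,t\ge1$ we have
\begin{equation}\label{eq:four}
\frac{\min\{s^r,t^\alpha\}}{s}\le t^{\alpha r/4}.
\end{equation}
If $r\le1$, the left side is at most $1$. If $r>1$, it is at most $(s^r)^{1/r}(t^\alpha)^{1-1/r}/s=t^{\alpha(1-1/r)}$, and $1-1/r\le r/4$.

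We claim that for $0\le k\le k_0$,
\begin{equation}\label{eq:claim}
W(t)\le b^{7k+1}t^{r_k}\qquad\text{for all levels }t\text{ with }t_*\le t\le n_k.
\end{equation}
For $k=0$ this follows from $W(t)=O(t^\alpha)$. Assume it for $k$, and let $t\le n_{k+1}$. In (\ref{eq:rec}), a term with $s>n_k$ is at most $t^4/n_k\le1$. A term with $s\le n_k$ is at most $b^{7k+1}t^{r_{k+1}}$, by (\ref{eq:claim}) and (\ref{eq:four}). This proves the claim for $k+1$.

Finally apply (\ref{eq:rec}) with $t=t_*$. Since $n_{k_0}\ge t_*^{16}$, a term with $s>n_{k_0}$ is at most $t_*^{-12}$. By (\ref{eq:claim}), every other term is at most $b^{7k_0+1}s^{-1/2}$. Thus
\[
W(t_*)\le b^{7k_0+8}\,t_*^{-1/2}.
\]
The right side tends to $0$ as $n\to\infty$, which contradicts $W(t_*)\ge3/4$.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together identify the exponent.

\begin{corollary}
Consider fair votes and a real number $\alpha$. There are rules satisfying Assumption \ref{as:close} on arbitrarily large nations, under which every square of relative area $\varepsilon$ has influence $O(\varepsilon\ln^\alpha(2/\varepsilon))$ with a uniform constant, if and only if $\alpha\ge4$.
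\end{corollary}

Chen and Tokuda considered two kinds of noise: blocks of a fixed size, and salt-and-pepper noise on single cells. The corresponding sensitivities are $\lambda_f(t)$ and $\lambda_f(n)$. Two applications of Lemma \ref{lem:remove} give the tradeoff between them.

\begin{theorem}\label{th:two}
Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large and $n^\gamma\le t<n$.
\begin{enumerate}
\item Every rule satisfying Assumptions \ref{as:indep} and \ref{as:close} has
\[
\lambda_f(t)\ge\frac{n}{(\ln n)^{23}}\qquad\text{or}\qquad\lambda_f(n)\ge\frac{nt}{(\ln n)^{23}}.
\]
\item For fair votes, the national rule $g_n$ has $\lambda(t)\le64n$ and $\lambda(n)\le64n$. The two-tier rule with heights $t$ and $n-t$ has $\lambda(t)\le64t$ and $\lambda(n)\le64^2nt$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 2 is contained in Lemma \ref{lem:tiers}. If item 1 fails, then $\lambda_f(t)\le n/b^{11}$ and $\lambda_f(n)\le nt/b^{11}$. Take the layout of Lemma \ref{lem:start} with levels $0,t,n$. It has $W\le5nt/b^{11}$ and $T_t\le2n/b^{11}$, and $U_0$ is negligible. At all times, a bit seated at depth $s\in\{t,n\}$ has influence at most $2n^24^{-s}\le e^{-s}$, and $T_s\le2n^2$.

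Apply Lemma \ref{lem:remove} with $s=n$. Here $D_t=W$ and $D_0\le2+2n/b^{11}$, so afterwards $U_t\le5t/b^6$ and $U_0=O(b^{-6})$. Apply it again with $s=t$ and levels $0,t$. Now $D_0=W\le6t/b^6$, so the final layout has $W=U_0=O(1/b)$. This contradicts $W\ge3/4$.
\end{proof}

Combining this with Observation \ref{obs} gives the following.

\begin{corollary}\label{cor:pareto}
In the setting of Theorem \ref{th:two}, every rule $f$ satisfying Assumptions \ref{as:indep} and \ref{as:close} is matched by one of the two rules in item 2: at both depths $t$ and $n$, the sensitivity of that rule is at most $O((\ln n)^{23})$ times that of $f$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:conclusion}

\subsection{Conclusion}

\subsubsection{Regional against National Schemes}
Table \ref{tb} compares five rules on fair votes. Its first two rows are the usual central binomial estimates, and the others come from Lemma \ref{lem:tiers} and Theorem \ref{th:upper}.

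\begin{table}[ht]
\caption{Upper bounds on sensitivity, up to constant factors. The two-tier rules use the $K$ blocks as their regions.\label{tb}}
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Rule & One of $K$ blocks & One cell\\ \hline
National majority & $\min(K,\sqrt N)$ & $\sqrt N$\\ \hline
Two-tier majority & $\sqrt K$ & $\sqrt N$\\ \hline
National committee rule & $\log N$ & $\log N$\\ \hline
Two-tier committee rule & $\log K$ & $\log K\log N$\\ \hline
Multi-tier rule, for all $K$ at once & $\log^4K$ & $\log^4N$\\ \hline
\end{tabular}
\end{center}
\end{table}

In the range of Corollary \ref{cor:pareto}, and up to a power of $\log\log N$, the third and fourth rows are the only optimal points. A rule that improves substantially on the national rule for blocks must pay the whole factor $\log K$ for single cells. When all sizes matter, no procedure has a better exponent than the regional rule in the last row.

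\subsubsection{The Tradeoff on Region Size}
The construction shows where the number $4$ comes from. A tier of height $h$ multiplies the sensitivity by about $h$. It does so almost as soon as the noise is smaller than the blocks which that tier subdivides. Short tiers therefore accumulate too many factors, while tall tiers incur a large factor too early. If $h_{j+1}\approx h_j^a$ with $a>1$, the product $h_1\cdots h_{j+1}$ is about $h_j^{a^2/(a-1)}$, and this exponent has its minimum $4$ at $a=2$. The same optimization gives the competitive ratio $4$ in online bidding \cite{ckny}. Inequality (\ref{eq:rec}) shows that every rule faces this choice, whether or not it has tiers.

\subsection{Discussion}

\subsubsection{Are General Matching Procedures Covered?}
The lower bounds place no restriction on the form of the rule or on the number of gray levels. They apply to any two-class decision that satisfies Assumptions \ref{as:indep} and \ref{as:close}, including one based on principal components or Gabor features. They say nothing about dependent pixels. Our model also differs from that of \cite{ct00}, where one candidate leads by a fixed margin in every region. We therefore do not claim to prove the conjecture of \cite{ct00} in its original form.

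\subsubsection{Is the Optimal Rule Practical?}
No. It treats the cells unequally, it ignores some of them, and its constant is large. Its role is to locate the limit of what a rule can achieve. The lower bounds are asymptotic as well.

\subsubsection{What Remains Open?}
Theorem \ref{th:lower} excludes every exponent below $4$, but it does not exclude a gain of a factor $(\log(1/\varepsilon))^{o(1)}$ over Theorem \ref{th:upper}. Also, our guarantee for many noise blocks assumes that they are placed at random. We have not determined the best guarantee when many blocks are placed by an adversary.

\section*{Appendix: Proof of Lemma \ref{lem:tal}}

We follow the method of Eldan, Kindler, Lifshitz and Minzer \cite{eklm}. We have $|\hat g(\{i\})|\le\Pr(g(x)\ne g(x^i))\le2\E a_i$. By Parseval's identity and the convexity of the Euclidean norm,
\[
\sum_i\hat g(\{i\})^2\le\Bigl(\sum_i\hat g(\{i\})^2\Bigr)^{1/2}\le2\,\E\Bigl(\sum_ia_i\Bigr)^{1/2}.
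\]
Apply this to the restriction of $g$ in which each bit is left free with probability $\delta$ and the other bits are fixed at random. Taking expectations, and using the concavity of the square root on the right, gives
\[
\sum_{S\ne\emptyset}|S|\,\delta(1-\delta)^{|S|-1}\hat g(S)^2\le2\sqrt\delta\;\E\Bigl(\sum_ia_i\Bigr)^{1/2}.
\]
Divide by $\delta$ and integrate over $0<\delta<1$. The left side becomes $\Var g$, and the right side becomes $4\,\E(\sum_ia_i)^{1/2}$. \qed

\begin{thebibliography}{99}

\bibitem{al} M. Ajtai and N. Linial. 1993. The influence of large coalitions. \emph{Combinatorica} 13, 129--145.

\bibitem{bl} M. Ben-Or and N. Linial. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc. 26th FOCS}, 408--416.

\bibitem{bkkkl} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. 1992. The influence of variables in product spaces. \emph{Israel Journal of Mathematics} 77, 55--64.

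\bibitem{cg} E. Chattopadhyay and M. Gurumukhani. 2026. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401.

\bibitem{chen10} L. Chen. 2010. Electoral college and direct popular vote for multi-candidate election. In \emph{Proc. British Machine Vision Conference}.

\bibitem{ct00} L. Chen and N. Tokuda. 2000. Robustness of regional matching scheme over global matching scheme. arXiv:cs/0005001.

\bibitem{ct05} L. Chen and N. Tokuda. 2005. A general stability analysis on regional and national voting schemes against noise: why is an electoral college more stable than a direct popular election? \emph{Artificial Intelligence} 163, 47--66.

\bibitem{ckny} M. Chrobak, C. Kenyon, J. Noga and N. E. Young. 2008. Incremental medians via online bidding. \emph{Algorithmica} 50, 455--478.

\bibitem{eklm} R. Eldan, G. Kindler, N. Lifshitz and D. Minzer. 2022. Isoperimetric inequalities made simpler. arXiv:2204.06686.

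\bibitem{f04} E. Friedgut. 2004. Influences in product spaces: KKL and BKKKL revisited. \emph{Combinatorics, Probability and Computing} 13, 17--29.

\bibitem{f26} E. Friedgut. 2026. Small influential coalitions in $[0,1]^n$ via the junta theorem. arXiv:2610.03086.

\bibitem{kkl} J. Kahn, G. Kalai and N. Linial. 1988. The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS}, 68--80.

\bibitem{kms} S. Khot, D. Minzer and M. Safra. 2018. On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM Journal on Computing} 47, 2238--2276.

\bibitem{lf} A. Levine and S. Feizi. 2020. (De)Randomized smoothing for certifiable defense against patch attacks. arXiv:2002.10733.

\bibitem{moo} E. Mossel, R. O'Donnell and K. Oleszkiewicz. 2010. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.

\bibitem{tal} M. Talagrand. 1993. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geometric and Functional Analysis} 3, 295--314.

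\end{thebibliography}
\end{document}
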